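# FIXED-DOMAIN ASYMPTOTICS FOR MULTIPLICATIVE MATÉRN GAUSSIAN RANDOM FIELDS WITH UNKNOWN AXES

Claude

*Autonomous unpublished manuscript*

A standard objection to multiplicative Matérn covariance functions is that they depend on a choice of coordinate axes. This article treats the axes as unknown. A mean-zero Gaussian field with smoothness $\alpha>1/4$ is observed without error at $n$ independent uniform sites in $[0,1]^d$, $d\ge2$. Its scale, smoothness, ranges and axes are estimated jointly by maximum likelihood over a compact set that contains the true value in its interior. The estimator is shown to be asymptotically normal and efficient, and the axes are recovered at the optimal rate $n^{-3/2+o(1)}$. On interior cubes, kriging with the estimated parameters has asymptotically the same integrated mean squared error as kriging with the true ones, namely $n^{-2\alpha+o(1)}$ in every dimension. In contrast, axes that are misspecified by an angle $\eta$ inflate this error by a factor of at least $(n\eta)^{\alpha}n^{-o(1)}$.

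**1. Introduction.** Gaussian random fields with multiplicative covariance functions have been standard models for computer experiments since the work of Sacks, Welch, Mitchell and Wynn [8]. For $\alpha>0$, let

$$m_\alpha(s)=\int_{\mathbb R}\frac{e^{iks}\,dk}{(1+k^2)^{\alpha+1/2}}=\frac{\pi^{1/2}|s|^\alpha K_\alpha(|s|)}{2^{\alpha-1}\Gamma(\alpha+1/2)}\tag{1}$$

be the Matérn function. Stein [9] proposed covariances proportional to $\prod_{t=1}^d m_\alpha(\theta_t(x_t-y_t))$. For $\alpha=1/2$ and lattice data, Ying [14] proved that the maximum likelihood estimators are consistent and asymptotically normal, and van der Vaart [12] proved their efficiency when $d=2$. For $\alpha=3/2$ and a regular grid, Loh [6] computed the Fisher information and showed that sieve maximum likelihood estimators are consistent when $d\ge3$.

All of these results assume that the covariance factorizes in the coordinates in which the inputs were recorded. As Loh [6] recounts, this dependence on the axes led Stein [10] to recommend isotropic models instead. We ask whether the axes can be learned from one realization, and whether they can be learned accurately enough for prediction.

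Let $d\ge2$ and let $X$ be a mean-zero Gaussian random field with

$$\operatorname{Cov}(X(x),X(y))=\phi\,|\det A|\prod_{t=1}^d m_\alpha\big((A(x-y))_t\big),\tag{2}$$

where $A$ is an unknown invertible matrix. Put $B=(A')^{-1}$. The rows of $B$ point along the axes of the field, and their lengths are the ranges. The axes need not be orthogonal. Stein's model is the case of diagonal $A$.

The following assumptions hold throughout, except that Theorem 3 allows arbitrary sites.

- The parameter $\xi=(\phi,\alpha,B)$ lies in a compact subset $\Xi$ of $(0,\infty)\times(1/4,\infty)\times GL_d(\mathbb R)$. The true value $\xi_0=(\phi_0,\alpha_0,B_0)$ is an interior point.
- We observe $\tilde X_n=(X(x_1),\dots,X(x_n))'$ and the sites $x_1,\dots,x_n$. The sites are independent, uniform on $[0,1]^d$ and independent of $X$.

Permuting the rows of $B$ or changing their signs does not alter (2), so we take $\Xi$ to be invariant under these operations. If $\Sigma_\xi$ is the covariance matrix of $\tilde X_n$ given the sites, the log-likelihood is

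$$\ell_n(\xi)=-\tfrac n2\log(2\pi)-\tfrac12\log\det\Sigma_\xi-\tfrac12\tilde X_n'\Sigma_\xi^{-1}\tilde X_n.\tag{3}$$

Let $\hat\xi$ be any measurable maximizer of $\ell_n$ over $\Xi$.

We know of no earlier fixed-domain result in which the axes of a multiplicative covariance are estimated. Rotations have been fitted numerically in sparse grid regression [2]. For an isotropic Matérn field composed with a linear map, Anderes [1] estimated the anisotropy consistently. Castruccio [3] has recently developed a likelihood theory for spectral densities that decay at the same power in all directions, which excludes multiplicative models. The difficulty with (2) is that the ratio of two spectral densities is unbounded whenever their axes differ, however slightly. Also, $\ell_n$ need not be differentiable everywhere when $\alpha\le1/2$.

Section 2 approximates $\Sigma_\xi$ near $\xi_0$. Theorem 1 in Section 3 shows that the Fisher information is $n^{1+o(1)}$ for the scale, smoothness and ranges, and $n^{3+o(1)}$ for the axes. Theorem 2 in Section 4 proves local asymptotic normality and the asymptotic normality of $\hat\xi$. Its corollary gives the optimal rate $n^{-3/2+o(1)}$ for the axes and a chi-squared test of prescribed axes.

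Section 5 concerns prediction on an interior cube. Theorem 3 shows that generic wrong axes, or an isotropic Matérn model, give an integrated mean squared error of order at least $n^{-2\alpha_0/d}$. Even an angular error of $n^{-1/2}$ loses a power of $n$. Theorem 4 shows that the estimated axes lose nothing asymptotically and give the error $n^{-2\alpha_0+o(1)}$. Appendix A contains three lemmas on which the proofs rest.

REMARK. The exponent $3/2$ can be anticipated as follows. The values of $(Ax_i)_t$ are spaced about $1/n$ apart, so turning the axes by $1/n$ changes which sites are neighbors in that coordinate. There are about $n$ neighboring pairs, and averaging over them gains a further factor $n^{-1/2}$. The same exponent arises in estimating the frequency of a sinusoid [4].

REMARK. We do not determine the $n^{o(1)}$ factors, although the limit law is normalized by the exact Fisher information. Regular grids and the range $\alpha\le1/4$ are not covered by the estimation results.

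**2. The covariance matrix.** The positive constants $c,C$ may change from line to line. They may depend on $d$, $\Xi$, $\xi_0$ and fixed auxiliary choices, but not on $n$ or the sites. We write w.h.p. for "with probability tending to one." The relation $U_n\prec V_n$ means that for every $\varepsilon>0$, w.h.p. $U_n\le n^\varepsilon V_n$. When it is said to hold uniformly, a single event serves for all values of the variables concerned. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. A subscript $0$ refers to $\xi_0$.

With $\beta=2\alpha+1>3/2$, the spectral density of (2) is

$$f_\xi(\omega)=\phi\,\Pi(B\omega)^{-\beta},\qquad \Pi(k)=\prod_{t=1}^d(1+k_t^2)^{1/2}.\tag{4}$$

Uniformly on $\Xi$,

$$\Pi(k+z)\le C(1+|z|)^d\,\Pi(k),\qquad f_\xi(\omega+z)\le C(1+|z|)^Cf_\xi(\omega).\tag{5}$$

For real integrable $w$, let $\Sigma[w]$ be the matrix with $(j,j')$ entry $\int e^{i\omega'(x_j-x_{j'})}w(\omega)\,d\omega$. Then $\Sigma_\xi=\Sigma[f_\xi]$. If $|w|\le w_1$, then $\pm\Sigma[w]\le\Sigma[w_1]$ in the positive semidefinite order.

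For $g(x)=\int e^{i\omega'x}G(\omega)\,d\omega$, let $\|g\|_\xi^2=\int|G|^2/f_\xi$ be the squared reproducing kernel norm. By the Cauchy–Schwarz inequality, for every finite complex measure $\mu$,

$$\Big|\int g\,d\mu\Big|^2\le\|g\|_\xi^2\int\Big|\int e^{i\omega'x}d\mu(x)\Big|^2f_\xi(\omega)\,d\omega.\tag{6}$$

Fix an integer $r$ with $r\ge\beta/2$ on $\Xi$. For $h\in(0,1]^d$ we have $\Pi(k)^\beta\le\prod_th_t^{-\beta}(1+h_t^2k_t^2)^r$. If $g$ is smooth and compactly supported, and is regarded as a function of $y=Ax$, Plancherel's theorem therefore gives

$$\|g\|_\xi^2\le C(h_1\cdots h_d)^{-\beta}\max_{j\in\{0,\dots,r\}^d}\int|h^j\partial_y^jg|^2\,dy.\tag{7}$$

PROPOSITION 1. *Fix $\varepsilon>0$. W.h.p., every $v\in\mathbb R^n$ is the vector of values at the sites of a function $g$ with*

$$\sup|g|\le C|v|,\qquad\|g\|_0\le Cn^{(1+\varepsilon)\alpha_0}|v|.$$

*Consequently $\|\Sigma_0^{-1}\|\prec n^{2\alpha_0}$. Also, w.h.p. $\sup_{\xi\in\Xi}\|\Sigma_\xi^{-1}\|\le n^C$.*

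PROOF. Let $y_i=A_0x_i$ and $\tau=n^{-1-\varepsilon}$, and fix an integer $J\ge2/\varepsilon$. For $0\le j\le J$, put

$$h^{(j)}=(\tau^{j/J},\tau^{1-j/J},1,\dots,1).$$

Call site $i$ *$j$-isolated* if the box with center $y_i$ and half-sides $h^{(j)}$ contains no other $y_{i'}$.

The indices $j$ whose boxes contain a given $y_{i'}$ form an interval. This interval includes $\{j,\dots,j'\}$ with probability at most $C\tau^{1+(j'-j)/J}$. If site $i$ is not isolated for any $j$, a greedy choice splits $\{0,\dots,J\}$ into $p$ consecutive intervals covered by $p$ distinct sites. The probability of this is at most

$$C\max_{1\le p\le J+1}(n\tau)^p\tau^{(J+1-p)/J}\le C\max\{n^{-1-2\varepsilon},n^{-\varepsilon(J+1)}\}=o(1/n).$$

Hence w.h.p. each site $i$ is $j(i)$-isolated for some $j(i)$.

Take a smooth $\psi$ supported in $(-1/2,1/2)^d$ with $\psi(0)=1$. Put $g=\sum_iv_i\psi((y-y_i)/h^{(j(i))})$, with coordinatewise division. This function interpolates $v$, and terms with the same $j(i)$ have disjoint supports. This bounds $\sup|g|$, and (7), applied to each of the $J+1$ groups, bounds $\|g\|_0$. By (6), $|v|^4\le\|g\|_0^2\,v'\Sigma_0v$, which bounds $\|\Sigma_0^{-1}\|$.

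Finally, w.h.p. all sites are at least $n^{-2}$ apart. The same argument with all $h_t=cn^{-2}$ then applies to every $\xi$. □

Since $\min_\Xi\alpha>1/4$, the covariance (2) is Hölder continuous with exponent $1/2$ in $(\xi,x,y)$. Also $|\tilde X_n|\le n$ w.h.p. By Proposition 1, w.h.p. the log-likelihood and the kriging predictors and variances have the same continuity, with constant $n^C$. For any fixed $m$, they are thus determined to within $n^{-m}$ by their values on a nonrandom net of polynomial cardinality. A bound that fails with probability at most $Ce^{-c\log^2n}$ at each point holds w.h.p. on the whole net. We call this the *net argument*.

We next introduce local coordinates. Write $B=(I+E)B_0$ and set

$$u=u(\xi)=\big(\phi-\phi_0,\ \alpha-\alpha_0,\ (E_{tt})_{t},\ (nE_{st})_{s\ne t}\big)\in\mathbb R^{d^2+2}.\tag{8}$$

The order and signs of the rows of $B$ are always chosen to minimize $|u|$. The diagonal of $E$ changes the ranges and its other entries turn the axes. Note the factor $n$ on the latter.

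Near $\xi_0$ we index quantities by $u$. A dot denotes the derivative at $0$ in the direction $u$, which is linear in $u$. The derivative $\dot\Sigma_u$ exists almost surely, because no coordinate of $A_0(x_i-x_j)$ vanishes for $i\ne j$. Put

$$R_u=\Sigma_0^{-1/2}(\Sigma_u-\Sigma_0)\Sigma_0^{-1/2},\qquad\dot R_u=\Sigma_0^{-1/2}\dot\Sigma_u\Sigma_0^{-1/2},\qquad\nu=\min\{1,2\alpha_0-\tfrac12\}>0.$$

PROPOSITION 2. *Fix $0<\delta\le1/10$. Uniformly over $|u|\le n^{-3\delta}$,*

$$\|R_u\|\prec n^{-\nu\delta},\qquad\|R_u-\dot R_u\|_F\prec n^{1/2-\nu\delta}(|u|+n^{-1}).\tag{9}$$

*Uniformly over all $u$,*

$$\|\dot R_u\|\prec n^{1/2-\nu\delta}|u|,\qquad\|\dot R_u\|_F\prec n^{1/2}|u|.\tag{10}$$

PROOF. Split $f_u=f_u^-+f_u^+$ at frequency $L=n^{1+\delta}$ as in Lemma A.1. By part (a) of that lemma, the low frequencies contribute at most $Cn^\delta|u|$ to $\|R_u\|$ and $\|\dot R_u\|$, and at most $Cn^{2\delta}|u|^2$ to $\|R_u-\dot R_u\|$. The Frobenius norms are at most $n^{1/2}$ times larger.

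For the high frequencies, multiply the bounds in parts (b) and (c) by $\|\Sigma_0^{-1}\|\prec n^{2\alpha_0}$, and use

$$n^{2\alpha_0}L^{-2\alpha_0}\le n^{-\nu\delta},\qquad n^{2\alpha_0}L^{1/2-2\alpha_0}\le n^{1/2-\nu\delta}.$$

This gives (9), the first bound in (10), and $\|\dot R_u\|_F\prec n^{1/2+\delta}|u|$. As $\dot R_u$ does not depend on $\delta$, the second bound in (10) follows. □

**3. Fisher information.** Given the sites, the Fisher information matrix $\mathcal I_n$ for $u$ at $u=0$ satisfies $u'\mathcal I_nu=\frac12\|\dot R_u\|_F^2$.

THEOREM 1. *For every $\varepsilon>0$, w.h.p. all eigenvalues of $\mathcal I_n$ lie in $[n^{1-\varepsilon},n^{1+\varepsilon}]$.*

By (8), the information for each $E_{st}$ with $s\ne t$ is therefore $n^{3+o(1)}$, whether or not the other parameters are known.

PROOF. The upper bound is in (10). For the lower bound, fix $0<\varepsilon\le1/10$ and a small $\zeta>0$, and let $|u|=1$.

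Apply Lemma A.3 to the parameter with coordinates $\lambda u$. Divide by $\lambda$, and let $\lambda\downarrow0$ along a sequence for which the box and the sign do not change. We obtain a box $\Omega$ as in that lemma such that $\dot f_u/f_0$ has constant sign and modulus at least $cn^{-\varepsilon-\zeta}$ when $B_0\omega\in\Omega$.

Now use Lemma A.1 with $\delta=\zeta$. We have $\dot f_u=\dot f_u^-$ on this box and $|\dot f_u^-|\le Cn^\zeta f_0$ everywhere. W.h.p. we also have $n^{2\alpha_0}\|\dot\Sigma_u^+\|_F\le n^{1/2}$ for all unit $u$. Apply Lemma A.2 with

$$\xi_1=\xi_2=\xi_0,\qquad w=\dot f_u^-/(Cn^\zeta),\qquad W=\dot\Sigma_u^+/(Cn^\zeta),\qquad P=n^{1-\varepsilon+d\zeta}.$$

Since $cn^{1-\varepsilon}\le|\Omega|\le n$, w.h.p. every unit $u$ satisfies

$$\|\dot R_u\|_F\ge cn^{1/2-3\varepsilon/2-\zeta}-Cn^{1/2-\beta_0(\varepsilon-d\zeta)+2\zeta}.$$

Because $\beta_0>3/2$, the first term dominates when $\zeta$ is small enough. Thus w.h.p. $\inf_{|u|=1}\|\dot R_u\|_F\ge n^{1/2-2\varepsilon}$. As $\varepsilon$ is arbitrary, Theorem 1 follows. □

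Distant parameters are compared by means of

$$D_n(\xi)=\big\|(\Sigma_\xi+\Sigma_0)^{-1/2}(\Sigma_\xi-\Sigma_0)(\Sigma_\xi+\Sigma_0)^{-1/2}\big\|_F.$$

PROPOSITION 3. *For all large $n$ and every $\xi\in\Xi$ with $|u(\xi)|\ge n^{-1/30}$,*

$$\mathbb P\{D_n(\xi)^2<n^{1/2}\}\le e^{-\log^2n}.$$

PROOF. Take $\varepsilon=1/10$ and a small $\zeta$ in Lemma A.3. Apply Lemma A.2 to the resulting box, with $w=f_\xi-f_0$ and $W=0$. Since $\beta_1>3/2$,

$$D_n(\xi)\ge|\Omega|^{1/2}\big[cn^{-2/15-\zeta}-(\log n)^Cn^{-3/20+3d\zeta/2}\big].$$

Now $2/15<3/20$ and $|\Omega|\ge cn^{9/10}$. For small $\zeta$, this gives $D_n(\xi)^2\ge cn^{19/30-2\zeta}\ge n^{1/2}$. □

**4. Maximum likelihood estimation.** For the rest of the main text, fix $\delta=1/90$ and $\gamma=\nu\delta/4$, and put

$$\mathcal U_n=\{u:|u|\le n^{-1/2+\gamma}\},\qquad\hat u=u(\hat\xi).$$

Let $\Delta_n$ be $\mathcal I_n^{-1/2}$ times the score for $u$ at $0$.

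THEOREM 2. *The conditional law of $\Delta_n$ given the sites converges weakly, in probability, to $N(0,I_{d^2+2})$, and*

$$\sup_{u\in\mathcal U_n}\big|\ell_n(u)-\ell_n(0)-u'\mathcal I_n^{1/2}\Delta_n+\tfrac12u'\mathcal I_nu\big|\to0\tag{11}$$

*in probability. Moreover,*

$$\mathcal I_n^{1/2}\hat u=\Delta_n+o_p(1)\ \longrightarrow\ N(0,I_{d^2+2})\quad\text{in distribution}.$$

Thus the model is locally asymptotically normal, and $\hat\xi$ has the linear expansion that characterizes efficient estimators.

PROOF. *Step 1.* We show that w.h.p. every $\xi\in\Xi$ with $\ell_n(\xi)\ge\ell_n(\xi_0)$ has $u(\xi)\in\mathcal U_n$. This is the usual Hellinger argument; see, for example, [13]. If $r_j$ are the eigenvalues of the matrix that defines $D_n(\xi)$, then

$$\mathbb E\big[e^{(\ell_n(\xi)-\ell_n(\xi_0))/2}\mid\text{sites}\big]=\prod_j(1-r_j^2)^{1/4}\le e^{-D_n(\xi)^2/4}.\tag{12}$$

Suppose that $\frac12n^{-1/2+\gamma}\le|u|\le n^{-1/30}$. By (9) and Theorem 1, w.h.p. all such $u$ satisfy $\|R_u\|\le1/2$ and

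$$D_n=\|R_u(2I+R_u)^{-1}\|_F\ge\tfrac13\big(\|\dot R_u\|_F-\|R_u-\dot R_u\|_F\big)\ge n^{\gamma/2}.$$

Larger $|u|$ are covered by Proposition 3. Hence, on any nonrandom net of polynomial cardinality, w.h.p. $D_n^2\ge n^\gamma$ at all points with $|u|\ge\frac12n^{-1/2+\gamma}$. By (12) and Markov's inequality, w.h.p. $\ell_n<\ell_n(\xi_0)-1$ at all these points. The function $|u(\xi)|$ is Lipschitz with constant $Cn$, so the net argument proves the claim.

*Step 2.* Let $Z=\Sigma_0^{-1/2}\tilde X_n$, which is standard normal given the sites, and let $G_u=R_u(I+R_u)^{-1}$. Then

$$\ell_n(u)-\ell_n(0)=\tfrac12(Z'G_uZ-\operatorname{tr}G_u)-\tfrac12[\log\det(I+R_u)-\operatorname{tr}G_u].$$

By Proposition 2, uniformly on $\mathcal U_n$,

$$\|R_u\|\prec n^{-4\gamma},\qquad\|R_u\|_F\prec n^\gamma,\qquad\|R_u-\dot R_u\|_F+\|G_u-\dot R_u\|_F\prec n^{-3\gamma}.$$

The term in square brackets is therefore

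$$\tfrac12\|R_u\|_F^2+O(\|R_u\|\,\|R_u\|_F^2)=u'\mathcal I_nu+o_p(1)$$

uniformly. For a fixed symmetric matrix $G$,

$$\mathbb P\{|Z'GZ-\operatorname{tr}G|>\|G\|_F\log^2n\}\le2e^{-c\log^2n}.$$

So the net argument lets us replace $G_u$ by $\dot R_u$ in the first term, with uniform error $o_p(1)$. Since $\frac12(Z'\dot R_uZ-\operatorname{tr}\dot R_u)=u'\mathcal I_n^{1/2}\Delta_n$, we have (11).

*Step 3.* Given the sites, $\Delta_n$ has mean zero and identity covariance. Each linear combination of its coordinates is a weighted sum of independent centered $\chi_1^2$ variables. By (10) and Theorem 1, $\sup_{u\neq0}\|\dot R_u\|/\|\dot R_u\|_F\to0$ in probability. Lyapunov's theorem gives the limit law of $\Delta_n$.

In terms of $v=\mathcal I_n^{1/2}u$, the approximation (11) reads

$$\ell_n(u)-\ell_n(0)=\tfrac12|\Delta_n|^2-\tfrac12|v-\Delta_n|^2+o_p(1).$$

W.h.p. both $\hat u$ and $\mathcal I_n^{-1/2}\Delta_n$ lie in $\mathcal U_n$, which corresponds to a subset of $\Xi$ for large $n$. Comparing the likelihood at these two points gives $\mathcal I_n^{1/2}\hat u-\Delta_n=o_p(1)$. □

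Let $\eta(B)\in[0,\pi/2]$ be the largest angle between an axis of $B$ and the corresponding axis of $B_0$, minimized over all matchings of the axes.

COROLLARY 1. (a) *$\log\eta(\hat B)/\log n\to-3/2$ in probability.*

(b) *Let $\varepsilon>0$, and let the nonrandom parameter $\xi_n$ be obtained from $\xi_0$ by turning the axes through angles of at most $n^{-3/2-\varepsilon}$. Then the total variation distance between the laws of the data under $\xi_n$ and $\xi_0$ tends to zero. Hence no estimator improves the exponent $3/2$ uniformly near $\xi_0$.*

(c) *If the hypothesis that the axes have prescribed directions is true, then twice the log-likelihood ratio statistic for it converges in distribution to $\chi^2_{d(d-1)}$.*

PROOF. For small $E$, the angle $\eta(B)$ is comparable to $\max_{s\ne t}|E_{st}|$. By Theorems 1 and 2, each $n\hat E_{st}$ is asymptotically standard normal after division by a function of the sites of size $n^{-1/2+o_p(1)}$. This gives (a).

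In (b), $|u(\xi_n)|\le Cn^{-1/2-\varepsilon}$. By (11) and Theorem 1, the likelihood ratio tends to one in probability, and Scheffé's lemma applies.

For (c), Step 1 also localizes the restricted maximizer. Within $\mathcal U_n$, the hypothesis is the linear subspace on which $E_{st}=0$ for $s\ne t$. By (11), the statistic is, up to $o_p(1)$, the squared length of the projection of $\Delta_n$ onto a subspace of dimension $d(d-1)$ that depends only on the sites. □

**5. Prediction.** Let $\hat X_\xi(x)$ be the kriging predictor of $X(x)$ computed under $\xi$, and let $\sigma_\xi^2(x)$ be its nominal variance. Fix a nondegenerate closed cube $T\subset(0,1)^d$. For nonrandom $\xi$, the true integrated mean squared error is

$$\mathcal E_n(\xi)=\int_T\mathbb E\big[(X(x)-\hat X_\xi(x))^2\mid\text{sites}\big]\,dx.$$

We first show how accurate the axes have to be.

THEOREM 3. *For any $n$ distinct sites and every $\xi\in\Xi$,*

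$$\mathcal E_n(\xi)\ge cn^{-2\alpha_0}\,[1+n\eta(B)]^{\alpha_0}.$$

*If some column of $BB_0^{-1}$ has no zero entry, then $\mathcal E_n(\xi)\ge c_Bn^{-2\alpha_0/d}$, where $c_B>0$ does not depend on $n$ or the sites. A lower bound of order $n^{-2\alpha_0/d}$ also holds for kriging with any fixed isotropic Matérn covariance.*

PROOF. Let $g_\omega$ be the result of applying the predictor to the function $e^{i\omega'x}$. It is the interpolant of this function with the smallest norm $\|\cdot\|_\xi$, and

$$\mathcal E_n(\xi)=\int f_0(\omega)\int_T|e^{i\omega'x}-g_\omega(x)|^2\,dx\,d\omega.\tag{13}$$

Put $h_t=(1+(B\omega)_t^2)^{-1/2}$. In the coordinates $y=Ax$, take a smooth partition of unity $\{\psi(y/h-j):j\in\mathbb Z^d\}$ with $\psi$ compactly supported. At most $Cn$ of its members are nonzero at some site. Their sum multiplied by $e^{i\omega'x}$ is an interpolant. Its scaled derivatives in (7) are bounded, and its support has measure at most $Cnh_1\cdots h_d$. Hence

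$$\|g_\omega\|_\xi^2\le Cn\,\Pi(B\omega)^{\beta-1}.$$

Let $\chi$ be smooth and supported in $T$, with $\int\chi=1$. By (5) and (6),

$$\Big|\int\chi(x)e^{-i\omega'x}g_\omega(x)\,dx\Big|^2\le C\|g_\omega\|_\xi^2f_\xi(\omega)\le Cn/\Pi(B\omega).$$

The same integral with $e^{i\omega'x}$ in place of $g_\omega$ equals one. So the inner integral in (13) is at least $c$ whenever $\Pi(B\omega)\ge C_1n$, for a suitable constant $C_1$.

Let $\Gamma=BB_0^{-1}$. Every column of $\Gamma$ has an entry of modulus at least $c$. Some column, say the $t$th, has a second entry of modulus at least $c\eta(B)$. Indeed, if all the second-largest entries are at most a small number $\eta'$, then $|\det\Gamma|\ge c$ forces the largest entries into different rows, and so $\eta(B)\le C\eta'$.

For $K\ge1$, consider the frequencies for which $k=B_0\omega$ satisfies $K\le k_t\le2K$ and $|k_s|\le1$ for $s\ne t$. The integral of $f_0$ over this set is at least $cK^{-2\alpha_0}$. By (5), $\Pi(B\omega)\ge cK[1+K\eta(B)]$ on it. Taking $K=Cn[1+n\eta(B)]^{-1/2}$ proves the first bound. If instead the $t$th column has no zero entry, then $\Pi(B\omega)\ge c_BK^d$, and we take $K$ of order $n^{1/d}$.

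An isotropic Matérn density is comparable to $(1+|\omega|)^{-b}$ for some $b>d$. The same construction, with $y=x$ and all $h_t=(1+|\omega|)^{-1}$, gives $\|g_\omega\|^2\le Cn(1+|\omega|)^{b-d}$. The inner integral in (13) is then at least $c$ for $|\omega|\ge Cn^{1/d}$, and the last claim follows. □

The next theorem shows that maximum likelihood is accurate enough. The same data are used for estimation and prediction; see Putter and Young [7] for earlier work on this issue.

THEOREM 4. *W.h.p., simultaneously for all $x\in[0,1]^d$,*

$$[\hat X_{\hat\xi}(x)-\hat X_0(x)]^2+|\sigma^2_{\hat\xi}(x)-\sigma_0^2(x)|\le n^{-2\gamma}[\sigma_0^2(x)+n^{-2\alpha_0}].\tag{14}$$

*Also, w.h.p.*

$$cn^{-2\alpha_0}\le\mathcal E_n(\xi_0)\le(\log n)^Cn^{-2\alpha_0}.\tag{15}$$

*Consequently, in probability,*

$$\frac{\int_T\mathbb E[(X(x)-\hat X_{\hat\xi}(x))^2\mid\text{data}]\,dx}{\mathcal E_n(\xi_0)}\to1,\qquad\frac{\int_T\sigma^2_{\hat\xi}(x)\,dx}{\mathcal E_n(\xi_0)}\to1.$$

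PROOF. For $\lambda\in\mathbb R^n$, let $q_u(\lambda)$ be the variance of $X(x)-\lambda'\tilde X_n$ under $u$, given the sites. Let $g$ be the interpolant of $\lambda$ from Proposition 1. By (6),

$$|\lambda|^2\le|g(x)|+\|g\|_0\,q_0(\lambda)^{1/2}.$$

Hence $|\lambda|^2\prec1+n^{2\alpha_0}q_0(\lambda)$, uniformly in $x$ and $\lambda$. By Lemma A.1(a) and (b), uniformly in $x$, $\lambda$ and $u\in\mathcal U_n$,

$$|q_u(\lambda)-q_0(\lambda)|\prec n^\delta|u|\,q_0(\lambda)+n^{-2\alpha_0(1+\delta)}(1+|\lambda|^2)\prec n^{-4\gamma}[q_0(\lambda)+n^{-2\alpha_0}].$$

Let $\lambda_u$ minimize $q_u$. It follows that, w.h.p. and uniformly,

$$|\sigma_u^2(x)-\sigma_0^2(x)|+q_0(\lambda_u)-\sigma_0^2(x)\le n^{-3\gamma}[\sigma_0^2(x)+n^{-2\alpha_0}].$$

Given the sites, $\hat X_u(x)-\hat X_0(x)$ is a centered normal variable with variance $q_0(\lambda_u)-\sigma_0^2(x)$. The normal tail bound and the net argument in $(u,x)$ now give (14) with any $u\in\mathcal U_n$ in place of $\hat u$, simultaneously. Since $\hat u\in\mathcal U_n$ w.h.p., (14) holds.

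The lower bound in (15) is part of Theorem 3. For the upper bound, use the construction in the proof of Lemma A.2, with $\xi_1=\xi_2=\xi_0$ and $\chi=1$ on $T$. Predict $\chi X$ by the trigonometric polynomial with frequencies in $H$ and coefficients $\Psi^\dagger D_\chi\tilde X_n$. By (A.2), the covariance matrix of the Fourier coefficients of $\chi X$ is at most $C\operatorname{diag}(F(l))$. By Parseval's identity, (A.3) and (A.4), the integrated mean squared error of this linear predictor is at most

$$C\sum_{l\notin H}F(l)+C|H|\,\|\Psi^\dagger\Phi_2\|^2\le(\log n)^Cn^{-2\alpha_0}.$$

Kriging under $\xi_0$ does at least as well on $T$, which proves (15).

Finally, the conditional mean squared error of $\hat X_{\hat\xi}(x)$ given the data is $\sigma_0^2(x)+[\hat X_{\hat\xi}(x)-\hat X_0(x)]^2$. Integrating (14) over $T$ and using (15) gives both limits. □

## APPENDIX A

Fix $0<\delta\le1/10$ and put $L=n^{1+\delta}$. Let $\kappa:\mathbb R\to[0,1]$ be smooth and even, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Define

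$$f_u^-(\omega)=f_u(\omega)\prod_t\kappa((B\omega)_t/L),\qquad f_u^+=f_u-f_u^-,\qquad\Sigma_u^\pm=\Sigma[f_u^\pm].$$

LEMMA A.1. *Uniformly over $|u|\le n^{-3\delta}$, for large $n$:*

(a) $|f_u^--f_0^-|+|\dot f_u^-|\le Cn^\delta|u|f_0$ *and* $|f_u^--f_0^--\dot f_u^-|\le Cn^{2\delta}|u|^2f_0$;

(b) $\int f_u^+\le CL^{-2\alpha_0}$ *and* $\|\Sigma_u^+\|\prec L^{-2\alpha_0}$;

(c) $\|\Sigma_u^+-\Sigma_0^+\|_F\prec(|u|+n^{-1})L^{1/2-2\alpha_0}$ *and* $\|\dot\Sigma_u^+\|_F\prec|u|L^{1/2-2\alpha_0}$.

PROOF. (a) Let $k=B_0\omega$, so that $B\omega=k+Ek$. All the functions on the left vanish unless $|k|\le CL$. In that region,

$$|(Ek)_s|\le|u||k_s|+C|u|L/n\le Cn^\delta|u|(1+|k_s|),$$

and $n^\delta|u|\to0$. For $i+j\le2$ and $|\alpha-\alpha_0|\le n^{-3\delta}$,

$$\big|\partial_\alpha^i\partial_z^j[(1+z^2)^{-\alpha-1/2}\kappa(z/L)]\big|\le C(\log n)^i(1+|z|)^{-\beta_0-j}.$$

Hence for $j=1,2$, the $j$th derivative of $\lambda\mapsto f^-_{\lambda u}$ on $[0,1]$ is at most $C(n^\delta|u|)^jf_0$ in modulus. Taylor's theorem gives (a).

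(b) Write $m_\alpha=m_\alpha^-+m_\alpha^+$ by inserting $\kappa(k/L)$ and $1-\kappa(k/L)$ in (1). The covariance function of $f_u^+$ at lag $z$ is $\phi|\det A|$ times the sum of the products $\prod_tm_\alpha^\pm((Az)_t)$ that have at least one plus sign. Direct estimation and two integrations by parts give

$$|m_\alpha^-|+|\partial_\alpha m_\alpha^-|\le C,\qquad|m_\alpha^+(s)|+\frac{|\partial_\alpha m_\alpha^+(s)|}{\log n}\le\frac{CL^{-2\alpha_0}}{(1+L|s|)^2}.\tag{A.1}$$

Taking $z=0$ bounds $\int f_u^+$.

W.h.p. every slab of width $1/n$, in any direction, contains at most $\log^2n$ sites. To see this, note that within the cube each such slab lies in one of polynomially many slabs of width $3/n$, and use the binomial tail bound. By (A.1), every absolute row sum of $\Sigma_u^+$ is then at most $CL^{-2\alpha_0}\log^2n$.

(c) Let $|u|\le\rho\le n^{-3\delta}$. We have $A=(I+E')^{-1}A_0$. The matrix $(I+E')^{-1}$ has diagonal entries $1+O(\rho)$ and other entries $O(\rho/n)$. So for $z=x_i-x_j$ and $y=A_0z$,

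$$|(Az)_t-y_t|\le b(y_t),\qquad\text{where } b(s)=C\rho(|s|+1/n).$$

For real $s$ in the bounded range of the $y_t$, define

$$M^\pm(s)=\sup|m_\alpha^\pm(s')|,\qquad N^\pm(s)=\sup|m_\alpha^\pm(s')-m_{\alpha_0}^\pm(s)|,$$

where the suprema are over $|\alpha-\alpha_0|\le\rho$ and $|s'-s|\le b(s)$. For such $s'$, the quantities $1+L|s'|$ and $1+L|s|$ are comparable, as are $b(s')$ and $b(s)$. Thus (A.1) gives the $L^2$ bounds

$$\|M^-\|_2\le C,\qquad\|M^+\|_2\le CL^{-1/2-2\alpha_0}.$$

Since $\alpha_0>1/4$, Plancherel's theorem gives

$$\|(m_{\alpha_0}^-)'\|_2\le C,\qquad\|(m^+_{\alpha_0})'\|_2\le CL^{1/2-2\alpha_0},\qquad\|s\,(m^+_{\alpha_0})'(s)\|_2\le CL^{-1/2-2\alpha_0}.$$

Now

$$N^\pm(s)\le\rho\sup|\partial_\alpha m_\alpha^\pm(s')|+\int_{|s'-s|\le b(s)}|(m^\pm_{\alpha_0})'(s')|\,ds'.$$

By the Cauchy–Schwarz inequality and Fubini's theorem, the $L^2$ norm of the last term is at most $C\|b\,(m^\pm_{\alpha_0})'\|_2$, taken over a bounded interval. As $L\ge n\log n$ for large $n$, we obtain

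$$\|N^-\|_2\le C\rho,\qquad\|N^+\|_2\le C\rho n^{-1}L^{1/2-2\alpha_0}.$$

The change in each product is at most $\sum_tN^\pm(y_t)\prod_{s\ne t}M^\pm(y_s)$, with the signs of that product. The factor $\phi|\det A|$ changes by $O(\rho)$. For $i\ne j$ the vector $y$ has a bounded density, so the largest change in the $(i,j)$ entry has second moment at most $C\rho^2n^{-2}L^{1-4\alpha_0}$. By (A.1), a diagonal entry changes by at most $C\rho L^{-2\alpha_0}\log n$. Therefore

$$\mathbb E\sup_{|u|\le\rho}\|\Sigma_u^+-\Sigma_0^+\|_F^2\le C\rho^2L^{1-4\alpha_0}.$$

Markov's inequality at $O(\log n)$ dyadic values of $\rho$ gives the first claim. Dividing by $\rho^2$, letting $\rho\downarrow0$ and applying Fatou's lemma bounds the second moment of each partial derivative. This gives the second claim. □

The next lemma converts a difference between spectral densities into a difference between covariance matrices. Its least squares step follows Krieg and Ullrich [5]. We use the matrix Chernoff bounds [11] in the following form. Let $Y$ be a sum of independent positive semidefinite $p\times p$ matrices of norm at most $R$, and let $\mu_-$ and $\mu_+$ be the smallest and largest eigenvalues of $\mathbb EY$. Then

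$$\mathbb P\{\lambda_{\min}(Y)\le\mu_-/2\}\le pe^{-\mu_-/(8R)},\qquad\mathbb P\{\|Y\|\ge t\}\le p(e\mu_+/t)^{t/R}\quad(t\ge e\mu_+).$$

A box is a product of intervals, and $|\Omega|$ is its volume.

LEMMA A.2. *Fix $a>0$. Let $\xi_1,\xi_2\in\Xi$ be nonrandom with $\alpha_1\le\alpha_2$, and put $F=f_{\xi_1}+f_{\xi_2}$ and $S=\Sigma[F]$. For large $n$, uniformly in $\xi_1,\xi_2$, the following holds outside an event of probability at most $e^{-\log^2n}$.*

*Let $\Omega$ be any box with sides at least $n^a$ on which $\Pi\le P\le n^{1-a}$. Let $w$ be any real function with $|w|\le F$, such that $w/F$ has constant sign and modulus at least $s$ when $B_1\omega\in\Omega$. Then for every $n\times n$ matrix $W$,*

$$\|S^{-1/2}(\Sigma[w]+W)S^{-1/2}\|_F\ge cs|\Omega|^{1/2}-(\log n)^C(P/n)^{\beta_1}\big(|\Omega|^{1/2}+n^{2\alpha_1}\|W\|_F\big).$$

PROOF. Fix a nonzero real smooth function $\chi$ with compact support in $(0,1)^d$. Put $\hat\chi(\omega)=\int\chi(x)e^{-i\omega'x}dx$ and $D_\chi=\operatorname{diag}(\chi(x_j))$. Below, $l$ and $\tilde l$ range over $2\pi\mathbb Z^d$. On the unit cube,

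$$\chi(x)e^{i\omega'x}=\sum_l\hat\chi(l-\omega)e^{il'x}.$$

Hence $D_\chi\Sigma[w]D_\chi=\Phi\Lambda\Phi^*$, where

$$\Phi_{jl}=F(l)^{1/2}e^{il'x_j},\qquad\Lambda_{l\tilde l}=[F(l)F(\tilde l)]^{-1/2}\int\hat\chi(l-\omega)\overline{\hat\chi(\tilde l-\omega)}\,w(\omega)\,d\omega.$$

By (5) and the rapid decay of $\hat\chi$, for every $m$,

$$|\Lambda_{l\tilde l}|\le C_m(1+|l-\tilde l|)^{-m},\qquad\text{and so }\|\Lambda\|\le C.\tag{A.2}$$

Let $M=n/(\log n)^{d+2}$ and $H=\{l:\min(\Pi(B_1l),\Pi(B_2l))\le M\}$. The set $\{\Pi\le t\}$ has volume at most $Ct(\log t)^{d-1}$ for $t\ge2$. By (5) and dyadic summation,

$$|H|\le\frac{Cn}{\log^3n},\qquad\sum_{l\notin H}F(l)+n\max_{l\notin H}F(l)\le(\log n)^Cn^{-2\alpha_1}.\tag{A.3}$$

Let $\Psi=(e^{il'x_j})_{j\le n,\,l\in H}$, and let $\Phi_2$ consist of the columns of $\Phi$ with $l\notin H$. Outside an event of probability $e^{-\log^2n}$,

$$\Psi^*\Psi\ge\tfrac n2I,\qquad\|\Phi_2\|^2\le(\log n)^Cn^{-2\alpha_1}.\tag{A.4}$$

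Indeed, the rows of $\Psi$ are independent with squared length $|H|$, and $\mathbb E\Psi^*\Psi=nI$, so the first Chernoff bound applies. The columns of $\Phi_2$ with $|l|>n^3$ have total squared norm at most $Cn^{1-6\alpha_1}\le Cn^{-2\alpha_1}$. For the remaining polynomially many columns, (A.3) bounds both $R$ and $\mu_+$. The second Chernoff bound with $t=(R+\mu_+)\log^3n$ completes the proof of (A.4).

Assume (A.4), and put $\Psi^\dagger=(\Psi^*\Psi)^{-1}\Psi^*$. Let $J$ be the set of $l$ for which $B_1l$ lies in the box concentric with $\Omega$ and of half its side lengths. Then $|J|$ is comparable to $|\Omega|$. Since $P\le n^{1-a}$, (5) shows that $J\subset H$ and that $J$ is at distance at least $n^c$ from the complement $H^c$.

Let $V_0$ have the rows $F(l)^{-1/2}(\Psi^\dagger)_{l\cdot}$ for $l\in J$. Put $V=V_0D_\chi$ and $G=V_0\Phi_2$. As $F(l)\ge cP^{-\beta_1}$ on $J$,

$$\|V\|^2\le Cn^{2\alpha_1}(P/n)^{\beta_1},\qquad\|G\|^2\le e_n:=(\log n)^C(P/n)^{\beta_1}=o(1).$$

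The columns of $V_0\Phi$ indexed by $H$ form the coordinate projection onto $J$. Therefore

$$V\Sigma[w]V^*=\Lambda_{JJ}+G\Lambda_{H^cJ}+\Lambda_{JH^c}G^*+G\Lambda_{H^cH^c}G^*.$$

By (A.2), the two middle terms are smaller than any power of $n^{-1}$. Thus

$$\|V\Sigma[w]V^*-\Lambda_{JJ}\|\le Ce_n.$$

This calculation applies in particular to $w=F$, and then gives $\|VS^{1/2}\|\le C$.

For $l\in J$, the integrand of $\Lambda_{ll}$ has constant sign on the ball $|\omega-l|\le cn^a$. By (5), this ball contributes at least $cs$ in modulus. The rest of the integral is smaller than any power of $n^{-1}$. Hence $|\Lambda_{ll}|\ge cs-e_n$, and

$$C\|S^{-1/2}(\Sigma[w]+W)S^{-1/2}\|_F\ge\|V(\Sigma[w]+W)V^*\|_F\ge(cs-Ce_n)|J|^{1/2}-\|V\|^2\|W\|_F.$$

This is the stated inequality. □

LEMMA A.3. *Fix $0<\varepsilon\le1/10$ and $0<\zeta\le\varepsilon/(2d)$, and put $K=n^{1-\varepsilon}$ and $Q=n^\zeta$. For large $n$ there is a finite family of boxes $\Omega$, each with sides at least $Q^{1/(2d)}$ and with*

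$$cK\le|\Omega|\le KQ^d,\qquad\sup_\Omega\Pi\le KQ^d,$$

*that has the following property. Given $\xi\in\Xi$, label $\xi$ and $\xi_0$ as $\xi_1,\xi_2$ so that $\alpha_1\le\alpha_2$. Then for some $\Omega$ in the family, $(f_\xi-f_0)/(f_\xi+f_0)$ has constant sign and modulus at least*

$$cn^{-\varepsilon-\zeta}\min\{1,|u(\xi)|\}$$

*when $B_1\omega\in\Omega$.*

PROOF. Put $k=B_1\omega$ and $\Gamma=B_2B_1^{-1}$, and write $f_i=f_{\xi_i}$.

*Case 1.* Suppose that some column of $\Gamma$, say the $t$th, has two entries of modulus greater than $Q^{1/2}/K$. Take the box with $k_t\in[K,2K]$ and $k_s\in[0,Q^{1/(2d)}]$ for $s\ne t$. The largest entry of the column has modulus at least $c$. So on this box,

$$\Pi(\Gamma k)\ge cKQ^{1/2},\qquad\Pi(k)\le CKQ^{(d-1)/(2d)}.$$

Since $\beta_2\ge\beta_1$, we get $f_2/f_1\le C[\Pi(k)/\Pi(\Gamma k)]^{\beta_1}\to0$, which suffices.

*Case 2.* Otherwise, as $|\det\Gamma|\ge c$, we may permute the rows of $B_2$ and change their signs so that $c\le\Gamma_{ss}\le C$ and $|\Gamma_{st}|\le Q^{1/2}/K$ for $s\ne t$. Put

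$$\theta_s=1/\Gamma_{ss},\qquad e_{st}=\theta_s\Gamma_{st},\qquad z_s=\sum_{t\ne s}e_{st}k_t,$$

$$a=\log(\phi_2/\phi_1)+\beta_2\sum_s\log\theta_s,\qquad b=\alpha_2-\alpha_1.$$

Then

$$\log\frac{f_2}{f_1}=a-b\sum_s\log(1+k_s^2)-\frac{\beta_2}2\sum_s\log\Big(1+\frac{\theta_s^2-1+2k_sz_s+z_s^2}{1+k_s^2}\Big).\tag{A.5}$$

For each $t$, define a function on $[1,2]^d$ by

$$U_t(y)=[a-2b\log(KQ^{d-1})]-2b\sum_s\log y_s-\sum_{s\ne t}\Big[\frac{\beta_2(\theta_s^2-1)}{2Q^2}\,\frac1{y_s^2}+\frac{\beta_2e_{st}K}{Q}\,\frac{y_t}{y_s}\Big].$$

It is a combination of the linearly independent functions $1$, $\sum_s\log y_s$, and $y_s^{-2}$, $y_t/y_s$ for $s\ne t$. Let $\mu$ be the largest modulus of a coefficient in any of $U_1,\dots,U_d$, and fix a $t$ for which it is attained. Because $d\ge2$, every $\theta_s$ and every $e_{ss'}$ with $s\ne s'$ occurs in one of these functions. Hence

$$|a|\le C\mu\log n,\qquad|b|\le C\mu,\qquad|\theta_s^2-1|\le C\mu Q^2,\qquad|e_{ss'}|\le C\mu Q/K.\tag{A.6}$$

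Substitute $k_t=Ky_t$ and $k_s=Qy_s$ for $s\ne t$ in (A.5). For $s\ne t$,

$$z_s=e_{st}k_t+O(\mu Q^2/K),\qquad|z_s|\le C\min\{\mu Q,Q^{1/2}\}.$$

The fraction in the last logarithm of (A.5) is thus $O(\min\{\mu,Q^{-1/2}\})$ for $s\ne t$. For $s=t$ it is $O(\mu Q^2/K^2)$. Expanding the logarithms gives

$$\log(f_2/f_1)=U_t(y)+O(\mu Q^{-1/2})$$

uniformly on $[1,2]^d$.

By linear independence, $\sup|U_t|\ge c\mu$, while $|\nabla U_t|\le C\mu$. So on some cube of a fixed, sufficiently fine partition of $[1,2]^d$, the function $\log(f_2/f_1)$ has constant sign and modulus at least $c\mu$. Let $\Omega$ be the corresponding box in the variable $k$. On it,

$$\frac{|f_2-f_1|}{f_2+f_1}=\tanh\Big(\frac12\Big|\log\frac{f_2}{f_1}\Big|\Big)\ge c\min\{1,\mu\}.$$

It remains to compare $\mu$ with $|u(\xi)|$. By (A.6),

$$\rho:=|a|+|b|+\sum_s|\theta_s^2-1|+n\sum_{s\ne s'}|e_{ss'}|\le C\mu n^{\varepsilon+\zeta}.$$

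If $\rho$ is below a small constant, then $\phi_2/\phi_1=1+O(\rho)$, and both $\Gamma$ and $\Gamma^{-1}$ have diagonal entries $1+O(\rho)$ and other entries $O(\rho/n)$. Hence $\min\{1,|u(\xi)|\}\le C\rho$, whichever of $\xi_1,\xi_2$ equals $\xi_0$. This completes the proof. □
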